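# Minimum Width for Universal Approximation by Stochastic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic feedforward network with $d$ binary inputs and $s$ binary outputs defines a conditional distribution. The narrowest networks known to approximate all conditional distributions have width about $d+s$, and the minimum width has remained open. Write $a=\min\{d,s\}$ and $b=\max\{d,s\}$. We prove that, for $b\ge32$, the minimum width is exactly $b$ if $a\le\log_2b$, and exactly $b+1$ if $a>\log_2b+1$. For the single value of $a$ in between, it is one of these two numbers. When $d=s=n\ge3$, it is exactly $n+1$. We also show that deep belief networks and deep Boltzmann machines with $s\ge3$ visible units have minimum width exactly $s$. Our upper bounds adapt the coding scheme that Park, Yun, Lee and Shin introduced for deterministic networks.

## 1 Introduction

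A network of unlimited depth is a universal approximator only if its layers are wide enough. For deterministic networks, the critical width has received much attention (Lu et al., 2017; Hanin and Sellke, 2017; Kim et al., 2024; Chu and Weinkove, 2026). Early constructions needed the sum of the input and output dimensions. Park et al. (2021) showed that, for $L^p$ approximation, essentially the larger of the two is enough. Their network encodes the input, replaces its codeword by the codeword of the output, and decodes. It never stores the input and the output together.

Generative models pose a different approximation problem. In a *stochastic feedforward network*, or sigmoid belief network (Neal, 1992), each unit is a random bit, and the target is a Markov kernel, that is, a conditional distribution of the output given the input. These networks form the directed part of deep belief networks. Their units are conditionally independent given the preceding layer, so all correlations in the output must be created through hidden states. A layer of width $w$ has only $2^w$ states, and its width cannot be traded for numerical precision. This paper asks how small $w$ can be.

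### 1.1 What has been proved so far?

Table 1 lists the known bounds on the minimum width $w_{\min}$ together with ours.

**Table 1.** Here $a=\min\{d,s\}$ and $b=\max\{d,s\}$. Deep belief networks (DBNs) and deep Boltzmann machines (DBMs) have no input. Section 3 gives the precise ranges of our results.

| Reference | Setting | Bound |
|---|---|---|
| Sutskever and Hinton (2008) | DBN | $w_{\min}\le s+1$ |
| Le Roux and Bengio (2010); Montúfar and Ay (2011) | DBN | $w_{\min}\le s$ |
| Montúfar (2015a) | DBM | $w_{\min}\le s$ |
| Montúfar and Morton (2015); Montúfar (2015a) | DBN, DBM | $w_{\min}\ge s-1$; $w_{\min}\ge s$ for odd $s\ge3$ |
| Merkh and Montúfar (2022) | kernels | $w_{\min}\le d+s$ |
| **Theorem 1** | kernels | $b\le w_{\min}\le b+1$ |
| **Theorem 2** | kernels, $a>\log_2b+1$ | $w_{\min}=b+1$ |
| **Theorem 3** | kernels, $a\le\log_2b$ | $w_{\min}=b$ |
| **Theorem 4** | DBN, DBM, $s\ge3$ | $w_{\min}=s$ |

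**Networks without input.** Sutskever and Hinton (2008) proved that narrow DBNs are universal by *probability sharing*, which moves mass from one state to another and leaves the remaining states alone. They used one auxiliary unit, which Le Roux and Bengio (2010) removed. Montúfar (2015a) extended the result to DBMs. For even $s$, the published lower bounds leave a gap of one. Exact representation by DBNs is studied by Smirnov (2026).

**Networks with input.** Montúfar (2015b) approximated all Markov kernels with one exponentially wide hidden layer. Merkh and Montúfar (2022), whose work is closest to ours, asked how many layers and how many units per layer are necessary and sufficient. They constructed universal networks of width $2^j(s+d-j)$ for $0\le j\le d$. For deterministic targets with one output bit, width $d$ is enough (Le Roux and Bengio, 2010).

**Limitations of earlier work.** The narrow construction for kernels keeps the input in one group of units while it samples the output in another. It therefore pays for both dimensions. The lower bounds examine a single layer, such as the last hidden one. Such an argument cannot exclude width $b$, since one layer of that width can pass on the whole input or the whole output. When $d=s$, the known bounds differ by a factor of about two.

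### 1.2 Summary of results

- Theorem 1 shows that width $b+1$ always suffices, which is optimal up to one unit.
- Theorem 2 shows that the extra unit is necessary unless one dimension is exponentially larger than the other. The proof controls products of arbitrarily many layers.
- Theorem 3 shows that the extra unit can be removed when the dimensions are that unbalanced. The transition comes from Sperner's theorem.
- Theorem 4 closes the gap for DBNs and DBMs.

### 1.3 Organization

Section 2 defines the model, and Section 3 states the theorems. Section 4 constructs narrow universal networks. Section 5 constructs kernels that require the extra unit. The Appendix proves the lemmas and the remaining bounds.

## 2 Problem setup and notation

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. The bitwise complement $\bar z$ of a string $z$ is its *antipode*. A *kernel* from $\mathbb B^m$ to $\mathbb B^n$ is a nonnegative $2^m\times2^n$ matrix whose rows sum to one. Kernels are composed from left to right by matrix multiplication. We use the submultiplicative norm $\|A\|=\max_x\sum_y|A(x,y)|$, in which every kernel has norm one.

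Let $\sigma(t)=1/(1+e^{-t})$. A *layer* is a kernel of the form
$$
K(x,z)=\prod_{i=1}^n p_i(x)^{z_i}\big(1-p_i(x)\big)^{1-z_i},\qquad p_i=\sigma\circ\ell_i, \tag{1}
$$
where each $\ell_i$ is affine. A *network* is a product $K_1\cdots K_L$ of $L\ge2$ layers leading from $\mathbb B^d$ to $\mathbb B^s$. Its *width* is the largest number of bits between two consecutive factors. We write $w_{\min}(d,s)$ for the least $w$ such that networks of width at most $w$ are dense in the set of all kernels. The depth may depend on the target and the accuracy. By adding units with zero outgoing weights, we may assume that every hidden layer has exactly $w$ units.

A *limit layer* is a limit of layers with fixed input and output sizes. For example, any map whose output bits are linear threshold functions is a limit layer. A kernel is *$w$-realizable* if it is a finite product of limit layers whose intermediate sizes all equal $w$. Matrix multiplication is continuous, so such a kernel is a limit of networks of width $w$.

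For $d=0$, a kernel is a distribution on $\mathbb B^s$. A DBN is a stack of layers fed by a restricted Boltzmann machine. A DBM is a Boltzmann machine with interactions only between consecutive layers. In both models, the width is the size of the largest hidden layer, and the law of the visible units given the adjacent hidden layer has the form (1).

## 3 Minimum width for stochastic networks

In Theorems 1–3 we assume $d,s\ge1$, and $d\ge7$ if $s=1$. As before, $a=\min\{d,s\}$ and $b=\max\{d,s\}$.

**All dimensions.** The first theorem replaces the sum of the dimensions by their maximum.

**Theorem 1.** *We have $b\le w_{\min}(d,s)\le b+1$.*

The lower bound uses standard arguments and is included for completeness in Appendix B.3. The upper bound is proved in Section 4.1.

**Comparable dimensions.** Our construction spends its extra unit on a tag that distinguishes inputs from outputs. The next theorem shows that this unit usually cannot be saved by any construction.

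**Theorem 2.** *We have $w_{\min}(d,s)=b+1$ in each of the following cases:*

1. *$d\le s<2^{d-1}$;*
2. *$7\le s\le d<2^{s-1}$;*
3. *$s\le d\le2^s-2s^2$.*

*In particular, $w_{\min}(n,n)=n+1$ for every $n\ge3$.*

The lower bound in the first case uses only the conditional independence of the units. It remains true if the functions $p_i$ in (1) are arbitrary.

**Unbalanced dimensions.** The exponential restrictions in Theorem 2 are necessary.

**Theorem 3.** *If $2^{b-1}>\binom{2^a}{2^{a-1}}$, then $w_{\min}(d,s)=b$.*

The hypothesis holds when $b\ge\max\{2^a,3\}$, because $\binom b{\lfloor b/2\rfloor}<2^{b-1}$ for $b\ge3$. Combining Theorems 2 and 3, for all $b\ge32$ we obtain
$$
w_{\min}(d,s)=\begin{cases}b&\text{if }a\le\log_2b,\\ b+1&\text{if }a>\log_2b+1.\end{cases} \tag{2}
$$
Formula (2) omits only $a=\lfloor\log_2b\rfloor+1$. For $d\ge s$, the third case of Theorem 2 locates the transition more precisely, between $d=2^s-2s^2$ and $d=2^s$.

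**Networks without input.** Here there is no transition.

**Theorem 4.** *For every $s\ge3$, we have $w_{\min}(0,s)=s$. The minimum width of universal DBNs, and of universal DBMs, with $s$ visible units is also $s$.*

The upper bounds and the case of odd $s$ are known (Table 1). For $s\ge7$, a plain parameter count gives the lower bound, while $s=4$ and $s=6$ need finer arguments. Appendices A.3 and B.4 cover all cases.

## 4 Tight upper bounds on minimum width

### 4.1 Coding scheme for Markov kernels (Theorem 1)

For distinct $u,v\in\mathbb B^w$ and $t\in[0,1]$, define the *transfer* $E_{u,v,t}$ as follows. It sends $u$ to $v$ with probability $t$, keeps $u$ otherwise, and fixes every other state. This is the sharing step of Sutskever and Hinton (2008). Le Roux and Bengio (2010) implemented it without an auxiliary unit when $u$ and $v$ are adjacent. The following extension is proved in Appendix A.1.

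**Lemma 5.** *If $t=1$ or $v\ne\bar u$, then $E_{u,v,t}$ is a product of at most three limit layers on $\mathbb B^w$.*

Fix a target kernel $P$ and let $w=b+1$. We follow the three-part scheme of Park et al. (2021), with a randomized memorizer.

**Encoder.** The input $x$ is mapped to the codeword $\mathtt{in}(x)=(0,x,0,\dots,0)\in\mathbb B^w$. The codeword of an output $y$ is $\mathtt{out}(y)=(1,y,0,\dots,0)$. Both kinds of codeword use the same units, and the first bit tells them apart.

**Memorizer.** We process the inputs one at a time. For a given $x$, enumerate the outputs as $y_1,\dots,y_{2^s}$. If some output codeword is antipodal to $\mathtt{in}(x)$, put that output last. For $j=1,\dots,2^s$, apply the transfer from $\mathtt{in}(x)$ to $\mathtt{out}(y_j)$ with probability
$$
t_j=\frac{P(x,y_j)}{\sum_{k\ge j}P(x,y_k)},
$$
where $0/0=1$. The last transfer has probability one, so Lemma 5 applies to all of them. Together they send $\mathtt{in}(x)$ to $\mathtt{out}(y)$ with probability $P(x,y)$ and fix every other codeword.

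**Decoder.** The last layer reads $y$ from $\mathtt{out}(y)$.

The encoder and the decoder are limit layers. Hence $P$ is $(b+1)$-realizable, which proves the upper bound in Theorem 1. A related use of spare states to implement a stochastic matrix, by a continuous-time Markov chain, appears in Owen et al. (2019).

### 4.2 Removing the tag (Theorem 3)

Now let $w=b$, $W=2^b$ and $m=2^a$, and assume $W/2>\binom m{m/2}$. In particular $W>2m$. The codewords of the larger side occupy all $W$ states, so we must free states for the $m$ codewords of the smaller side.

A *list* is a family $V=(v_z)_{z\in\mathbb B^w}$ of nonnegative vectors in $\mathbb R^m$. We write $|v|$ for the sum of the entries of $v$. The following definition lets us treat both sides at once.

- If $d>s$, call $V$ *good* if some $w$-realizable kernel from $\mathbb B^w$ to $\mathbb B^s$ has row $z$ equal to $v_z/|v_z|$ whenever $v_z\ne0$.
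- If $s>d$, call $V$ *good* if every kernel from $\mathbb B^d$ to $\mathbb B^w$ whose column $z$ is a nonnegative multiple of $v_z$, for all $z$, is $w$-realizable.

It suffices to show that every list is good, since we can take $V$ to be the rows or the columns of the target. We use two operations.

- *Fill:* replace a zero vector by any nonnegative vector.
- *Subtract:* replace $v_u$ by $v_u-cv_{u'}$, where $u'\notin\{u,\bar u\}$, $c\ge0$, and the result is nonnegative.

**Lemma 6.** *A list is good if its nonzero members are the $m$ unit vectors, each occurring once. If a fill or a subtraction turns $V$ into a good list, then $V$ is good.*

The proof is in Appendix A.2. It remains to reduce an arbitrary list to the unit vectors.

We proceed in $m$ stages. After $j$ stages, $j$ states are *finished* and hold distinct unit vectors. All other vectors are supported on the set $R$ of the remaining $m-j$ coordinates. For $j<m$, the next stage has three steps.

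*Step 1: empty a state.* Put $c_k=\binom k{\lfloor k/2\rfloor}$, which is strictly increasing for $k\ge1$. We can choose at least $(W-j)/2$ unfinished states, no two of them antipodal, and
$$
\frac{W-j}2\ge\frac W2-j>c_m-j\ge c_{m-j}.
$$
Sperner's theorem (1928) says that a $k$-element set has at most $c_k$ pairwise incomparable subsets. So two of the chosen states $u\ne u'$ satisfy $\operatorname{supp}v_{u'}\subseteq\operatorname{supp}v_u$. If no unfinished vector is zero, subtract from $v_u$ the largest permitted multiple of $v_{u'}$. This strictly shrinks the support of $v_u$. After finitely many repetitions, some unfinished state $f$ has $v_f=0$.

*Step 2: prepare its antipode.* We want a coordinate $i\in R$ at which $v_{\bar f}$ vanishes. One exists unless $\bar f$ is unfinished and $v_{\bar f}$ has support $R$. In that case, choose an unfinished state $g\notin\{f,\bar f\}$, which is possible since $W-j\ge3$. If $v_g=0$, fill it with a nonzero vector supported in $R$. Then subtract the largest permitted multiple of $v_g$ from $v_{\bar f}$.

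*Step 3: eliminate a coordinate.* Fill $f$ with the unit vector $e_i$. Subtract $v_u(i)e_i$ from $v_u$ for every unfinished $u\notin\{f,\bar f\}$. Declare $f$ finished and remove $i$ from $R$.

After $m$ stages all unfinished vectors are zero. By Lemma 6, the original list is good. Together with the lower bound in Theorem 1, this proves Theorem 3.

## 5 Tight lower bounds on minimum width

This section proves Theorem 2 by exhibiting kernels that networks of width $b$ cannot approximate. The elimination in Section 4.2 cannot start when the supports are incomparable. This obstruction is familiar from the study of prime nonnegative matrices (Richman and Schneider, 1974). It is not enough by itself, because one layer can do much more than one transfer. We combine it with a count of parameters.

### 5.1 Rigidity of narrow stochastic networks

We say that a set of real numbers is *generated by $k$ numbers* if it lies in a field $\mathbb Q(\theta_1,\dots,\theta_k)$. A collection of probability vectors is *generic* if, after one positive entry is discarded from each, the remaining positive entries are algebraically independent over $\mathbb Q$. For any prescribed nonempty supports, almost every collection is generic. By the invariance of transcendence degree, generic vectors with supports $S_1,\dots,S_r$ cannot be generated by fewer than $\sum_j(|S_j|-1)$ numbers.

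**Lemma 7.** *Let $K$ be a limit layer from $\mathbb B^m$ to $\mathbb B^n$. Each row of $K$ is a product distribution. Its support has size $2^k$ for some $k$, and its entries are generated by $k$ numbers. Moreover, all entries of $K$ together are generated by $n(m+1)$ numbers.*

The next lemma reduces networks of unbounded depth to a single layer. As in the counterexample of Park et al. (2021), its proof isolates the last layer, or here also the first, at which something substantial changes. Below, $\Pi$ denotes a permutation matrix, $K$ a square limit layer, and $Q$ an arbitrary kernel.

**Lemma 8.** *Let $P$ be a kernel from $\mathbb B^d$ to $\mathbb B^s$. Suppose that some row of $P$ is not a product distribution under any permutation of its entries.*

1. *Suppose that the columns of $P$ have pairwise incomparable supports, and that $P=QK\Pi$ always forces $K$ to be a permutation matrix. Then $P$ is not a limit of networks of width $s$.*
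2. *Suppose that the rows of $P$ have pairwise incomparable supports, and that $P=\Pi KQ$ always forces $K$ to be a permutation matrix. Then $P$ is not a limit of networks of width $d$.*

Lemmas 7 and 8 are proved in Appendices B.1 and B.2. The first hypothesis of Lemma 8 holds whenever $P$ has a generic row with $h\ge3$ positive entries, since then $h-1>\log_2h$.

### 5.2 Counterexample for $d\le s$

Assume $d\le s<2^{d-1}$. Then $s\ge3$ and $2s+2\le2^d$. For $y\in\mathbb B^s$, let $c(y)\in\mathbb B^{s+1}$ be $y$ followed by its parity bit.

Choose $2s+2$ inputs, call them *special*, and label them by the pairs $(i,\epsilon)\in[s+1]\times\mathbb B$. Let the special rows of $P$ be generic, with row $(i,\epsilon)$ having support $\{y:c_i(y)=\epsilon\}$. Let every other row repeat a special row.

Each special row has $2^{s-1}\ge4$ positive entries. Distinct outputs differ in some bit, so the column supports are pairwise incomparable.

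Suppose that $P=QK\Pi$. For a state $z$, let $C_z$ be the support of row $z$ of $K\Pi$, and write $|C_z|=2^{k_z}$. Let $T_z$ be the set of special inputs $x$ with $Q(x,z)>0$. If $(i,\epsilon)\in T_z$, then $c_i=\epsilon$ throughout $C_z$. Hence $|T_z|\le s+1-m_z$, where $m_z$ counts the coordinates of $c$ that are not constant on $C_z$.

If $k_z\ge1$, then $m_z\ge1$. All words $c(y)$ have even weight, so $2^{k_z}\le2^{m_z-1}$. Therefore
$$
|T_z|+k_z\le\begin{cases}s+1&\text{if }k_z=0,\\ s&\text{if }k_z\ge1.\end{cases} \tag{3}
$$

The special rows of $Q$ are generated by $\sum_z|T_z|-(2s+2)$ numbers, since each sums to one. The entries of $K$ are generated by $\sum_zk_z$ numbers. Together they generate the special rows of $P$, which require $(s+1)2^s-(2s+2)$ numbers. Thus
$$
(s+1)2^s\le\sum_{z\in\mathbb B^s}\big(|T_z|+k_z\big).
$$
By (3), every $k_z$ is zero, so $K$ is deterministic. It is onto because $P$ has no zero column. Hence $K$ is a permutation matrix. Lemma 8 now gives $w_{\min}\ge s+1$, which proves the first case of Theorem 2.

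### 5.3 Counterexample for $s\le d$

In the other two cases we have $s\ge7$, and there is a positive integer $\Delta$ with
$$
d+s\Delta\le2^s\qquad\text{and}\qquad d(d+1)<\Delta2^\Delta. \tag{4}
$$
In the third case, take $\Delta=2s$. For $s\ge8$, the second case is contained in the third. For $s=7$ and $d\le63$, take $\Delta=9$.

Put $M=2^s$ and $h=M/2$. By (4), $\Delta<h$.

We choose supports by the argument of Graham and Sloane (1980). Identify $\mathbb B^s$ with the field of $M$ elements. Classify its $h$-element subsets $S$ by the coefficients of $t^{h-1},\dots,t^{h-\Delta+1}$ in $\prod_{\alpha\in S}(t-\alpha)$. There are at most $M^{\Delta-1}$ classes, and $\binom Mh\ge2^M/M$. By (4), some class has at least $2^{M-s\Delta}\ge2^d$ members. Choose distinct sets $S_x$, $x\in\mathbb B^d$, from this class.

The polynomials of two such sets differ by a nonzero polynomial of degree at most $h-\Delta$, which vanishes on their intersection. Hence
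$$
|S_x\cap S_{x'}|\le h-\Delta\qquad(x\ne x'). \tag{5}
$$
Let $P$ have generic rows with supports $S_x$. These supports are pairwise incomparable.

Suppose that $P=\Pi KQ$. Let $C_x$ be the support of row $x$ of $\Pi K$, and let $T_z$ be the support of row $z$ of $Q$. Then $z\in C_x$ implies $T_z\subseteq S_x$. If $C_x=\{z\}$, then $T_z=S_x$, so $z$ belongs to no other $C_{x'}$.

Let $X_1=\{x:|C_x|\ge2\}$. If $X_1$ is empty, the last observation shows that $K$ is a permutation matrix. Suppose instead that $X_1\ne\emptyset$, and write $N(X)=\bigcup_{x\in X}C_x$. The same observation gives $|N(X_1)|\le|X_1|$. Choose a minimal nonempty $X\subseteq X_1$ with $|N(X)|\le|X|$, and put $r=|X|$. For every $x\in X$,
$$
2\le|C_x|\le|N(X)|\le r.
$$
Each $z\in N(X)$ lies in at least two of the sets $C_x$ with $x\in X$. Otherwise, deleting the only such $x$ would contradict minimality. So (5) gives $|T_z|\le h-\Delta$ for all $z\in N(X)$.

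The rows of $Q$ indexed by $N(X)$ are therefore generated by at most $r(h-\Delta-1)$ numbers. By Lemma 7, the rows of $\Pi K$ indexed by $X$ are generated by at most $\min\{r\log_2r,\ d(d+1)\}$ numbers. Together they generate $r$ rows of $P$, which require $r(h-1)$ numbers. Consequently
$$
r\Delta\le\min\{r\log_2r,\ d(d+1)\}.
$$
The first bound gives $r\ge2^\Delta$. The second then gives $\Delta2^\Delta\le d(d+1)$, contrary to (4).

Thus $K$ is a permutation matrix, and Lemma 8 gives $w_{\min}\ge d+1$. This finishes the proof of Theorem 2.

## 6 Conclusion

A stochastic network needs room for its input or its output, whichever is larger, and at most one further unit. Whether it needs that unit depends on how the smaller dimension compares with the logarithm of the larger.

The classification is not complete. Part of the strip $2^{a-1}\le b<2^a$ remains undecided, as do finitely many pairs with $s\le6$ and $s<d<2^{s-1}$. At these pairs we determine the minimum width only to within one. We have also excluded $s=1$ with $d\le6$, and we have not tried to minimize depth.

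# Appendix

## A Proofs of upper bounds

### A.1 Proof of Lemma 5

Complementing a fixed set of coordinates before and after a layer gives another layer, and it preserves antipodality. So we may assume $u=0$.

Give unit $i$ the affine function
$$
\ell_i(z)=\lambda\Big(wz_i-\sum_{j\ne i}z_j\Big)+\theta_i
$$
and let $\lambda\to\infty$. The bracket is positive if $z_i=1$, negative if $z_i=0$ and $z\ne0$, and zero if $z=0$. The limit fixes every nonzero state and sends $0$ to the product distribution with marginals $\sigma(\theta_i)$. Limit layers form a closed set, so all marginals in $[0,1]$ are possible. This gives $E_{u,v,t}$ as a single limit layer when $t=1$ or when $v$ is adjacent to $u$.

For the general case, let $I\subseteq[w]$ with $|I|\ge2$. Let $F_I$ complement the coordinates in $I$ if they are all equal, and do nothing otherwise. This map is an involution. It is also a limit layer. Indeed, with $\zeta_j=2z_j-1$, its output bit $i\in I$ equals one exactly when
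$$
\big(|I|-\tfrac32\big)\zeta_i-\sum_{j\in I\setminus\{i\}}\zeta_j>0.
$$
To check this, multiply the left side by $\zeta_i$. The result is $-1/2$ if the coordinates in $I$ agree, and at least $3/2$ otherwise.

Now suppose $v\notin\{0,\bar0\}$. Let $I$ consist of the support of $v$ and one further coordinate. Then $F_I(v)=v$, and $F_I(0)$ is adjacent to $v$. The identity
$$
E_{0,v,t}=F_I\,E_{F_I(0),v,t}\,F_I
$$
proves the lemma. ∎

### A.2 Proof of Lemma 6

Since $m<W$, any $m$ labeled tokens on distinct states can be brought to any prescribed distinct states by moves into unoccupied states. To do so, place the tokens one at a time, first moving aside any token that occupies the destination. Each move is a transfer with $t=1$, so it is allowed by Lemma 5.

Suppose that the nonzero members of $V$ are the unit vectors. If $d>s$, move the state holding $e_y$ to $(y,0,\dots,0)$ for each $y$, and then read off $y$. If $s>d$, the only kernel to consider sends each $x$ to the state holding $e_x$. Realize it by first mapping $x$ to $(x,0,\dots,0)$ and then moving tokens. In both cases $V$ is good.

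Now let an operation turn $V$ into a good list $V'$. For a fill, the definitions show directly that $V$ is good. For a subtraction, $v_u=v'_u+cv_{u'}$, and all other vectors agree. We may assume $cv_{u'}\ne0$.

If $d>s$, let $Q'$ witness that $V'$ is good, and put $t=c|v_{u'}|/|v_u|$. Row $u$ of $E_{u,u',t}Q'$ equals $v_u/|v_u|$, and the other rows are those of $Q'$. By Lemma 5, this kernel witnesses that $V$ is good.

If $s>d$, let $Q$ be a kernel with columns $\alpha_zv_z$, where $\alpha_z\ge0$. Form $Q'$ by replacing column $u$ with $\alpha_uv'_u$ and column $u'$ with $(\alpha_{u'}+c\alpha_u)v_{u'}$. Row sums are unchanged, so $Q'$ is a kernel. It is $w$-realizable because $V'$ is good. Finally,
$$
Q=Q'E_{u',u,t},\qquad t=\frac{c\alpha_u}{\alpha_{u'}+c\alpha_u},
$$
with $t=0$ if the denominator vanishes. By Lemma 5, $Q$ is $w$-realizable. ∎

### A.3 Proof of the upper bound in Theorem 4

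Let $P$ be a distribution on $\mathbb B^s$, and start with all mass at $0$. Transfer mass $P(\bar0)$ to a neighbor $v$ of $0$, and apply $E_{v,\bar0,1}$. Then transfer mass $P(y)$ from $0$ to each $y\notin\{0,\bar0\}$. By Lemma 5, this realizes $P$ with width $s$.

The same construction works for DBNs, since a restricted Boltzmann machine approximates a point mass using its biases alone. For DBMs, Theorem 1 of Montúfar (2015a) states that sufficiently many hidden layers of $s$ units approximate every distribution on $\mathbb B^s$. ∎

## B Proofs of lower bounds

### B.1 Proof of Lemma 7

The marginals of the approximating layers converge to numbers $p_i(x)\in[0,1]$, and the product formula in (1) passes to the limit. If exactly $k$ marginals of a row lie in $(0,1)$, then the row has $2^k$ positive entries and is generated by those $k$ marginals.

Let $R_i=\{x:0<p_i(x)<1\}$. On $R_i$, the function $\sigma^{-1}\circ p_i$ is a limit of restrictions of affine functions. These restrictions form a linear subspace of $\mathbb R^{R_i}$, which is closed. Hence
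$$
p_i(x)=\sigma\Big(\theta_{i0}+\sum_{j=1}^m\theta_{ij}x_j\Big)\qquad(x\in R_i) \tag{6}
$$
for some real numbers $\theta_{ij}$. Outside $R_i$, the value $p_i(x)$ is $0$ or $1$. So the $n(m+1)$ numbers $e^{\theta_{ij}}$ generate all entries of $K$. ∎

### B.2 Proof of Lemma 8

Let $\delta$ be half the smallest positive entry of $P$. Call a square kernel *near* if it is within distance $\delta$ of a permutation matrix. The near kernels form a closed set.

**First statement.** Let $S_y$ be the support of column $y$ of $P$. We first show:
$$
\text{if }P=QA\text{ for kernels }Q,A\text{ and }A\text{ is near, then }A\text{ is a permutation matrix.} \tag{7}
$$
After relabeling the intermediate states, we may assume $\|A-I\|\le\delta$. Then $\|P-Q\|=\|Q(A-I)\|\le\delta$, so column $z$ of $Q$ is positive on $S_z$. If $A(z,y)>0$, it follows that $S_z\subseteq S_y$, and therefore $z=y$. Thus $A=I$, proving (7).

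Suppose that a sequence of networks $K_1\cdots K_L$ of width $s$ converges to $P$. The depth $L$ may vary along the sequence. For each network, put $A_\ell=K_{\ell+1}\cdots K_L$ for $1\le\ell\le L$, so that $A_L=I$. Kernels of a fixed size form a compact set, so we can pass to convergent subsequences below.

Suppose first that $A_1$ is near for infinitely many networks. Along a subsequence, $K_1\to K$ and $A_1\to A$, with $P=KA$. By (7), $A$ is a permutation matrix. Every row of $P$ is then a permuted product distribution, contrary to the hypothesis.

Otherwise, in each of infinitely many networks, choose the largest $\ell\ge2$ for which $A_{\ell-1}$ is not near. Then $A_\ell$ is near. Along a subsequence,
$$
K_1\cdots K_{\ell-1}\to Q,\qquad K_\ell\to K,\qquad A_\ell\to A.
$$
We obtain $P=QKA$, where $K$ is a limit layer. By (7), $A$ is a permutation matrix, and by hypothesis so is $K$. Hence $A_{\ell-1}=K_\ell A_\ell$ converges to a permutation matrix. This is impossible, since $A_{\ell-1}$ is not near.

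**Second statement.** Let $S_x$ be the support of row $x$ of $P$. Suppose that $P=AQ$ with $A$ near, and relabel so that $\|A-I\|\le\delta$. Then $\|P-Q\|\le\delta$, so row $z$ of $Q$ is positive on $S_z$. Thus $A(x,z)>0$ implies $S_z\subseteq S_x$, and again $A=I$.

Given networks of width $d$ converging to $P$, put $A_\ell=K_1\cdots K_\ell$ for $0\le\ell\le L-1$. If $A_{L-1}$ is near infinitely often, a subsequence gives $P=\Pi K'$ with $K'$ a limit layer. Then all rows of $P$ are product distributions, a contradiction.

Otherwise, take the smallest $\ell$ for which $A_\ell$ is not near. Along a subsequence, $A_{\ell-1}\to A$, $K_\ell\to K$ and $K_{\ell+1}\cdots K_L\to Q$. Then $P=AKQ$ with $A$ near. So $A$ is a permutation matrix, and by hypothesis so is $K$. Hence $A_\ell$ converges to a permutation matrix, a contradiction. ∎

### B.3 Proof of the lower bound in Theorem 1

Suppose that networks of width $w$ are dense.

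Choose $P$ with one row uniform on the strings of even weight and another row uniform on the strings of odd weight. By compactness, $P=QK$ for a kernel $Q$ and a limit layer $K$ from $\mathbb B^w$ to $\mathbb B^s$. Each output $y$ has positive probability in one of these two rows, say row $x$. So some $z$ has $Q(x,z)K(z,y)>0$. The support of row $z$ of $K$ is a subcube contained in one parity class, and hence equals $\{y\}$. Distinct outputs thus need distinct states, which gives $w\ge s$.

If $w\le d-1$, compactness gives $P=KQ$ for every kernel $P$, where $K$ is a limit layer from $\mathbb B^d$ to $\mathbb B^{d-1}$. Take $P$ generic with full support. Lemma 7 gives
$$
2^d(2^s-1)\le(d-1)(d+1)+2^{d-1}(2^s-1),
$$
that is, $2^{d-1}(2^s-1)\le d^2-1$. This is false for $s\ge2$, and for $s=1$ when $d\ge7$. Hence $w\ge d$. ∎

### B.4 Proof of the lower bound in Theorem 4

In all three models, a network of width at most $s-1$ has visible distribution $qK$. Here $q$ is a distribution on $\mathbb B^{s-1}$, and $K$ is a layer from $\mathbb B^{s-1}$ to $\mathbb B^s$. Suppose that such distributions are dense.

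**The case $s\ge6$.** Let $P$ be generic with exactly one zero entry. By compactness, $P=qK$ with $K$ a limit layer. Define $R_i$ as in Appendix B.1.

If $R_i$ affinely spanned $\mathbb R^{s-1}$, the coefficients of unit $i$ in the approximating layers would converge. Then $0<p_i<1$ everywhere, and the support of $P$ would be invariant under flipping bit $i$. This is impossible because the support has odd size.

So the restrictions of $1,z_1,\dots,z_{s-1}$ to $R_i$ are linearly dependent, and (6) holds with at most $s-1$ nonzero coefficients for each $i$. Counting generators gives
$$
2^s-2\le(2^{s-1}-1)+s(s-1),
$$
or $2^{s-1}\le s^2-s+1$. This is false for $s\ge6$.

**A noisy parity target.** For the remaining cases, write all bits as $\pm1$. Call $y$ *even* if $\prod_iy_i=1$, and *odd* otherwise. A layer now has the form
$$
K(z,y)=\prod_i\sigma\big(y_i\ell_i(z)\big),\qquad\ell_i=A_i+\beta_i,
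$$
where $A_i$ is linear and $\beta_i$ is constant.

Put $n=2^{s-1}$ and fix $0<\varepsilon<1/(8n)$. Let the target give mass $(1-\varepsilon)/n$ to each even vector and $\varepsilon/n$ to each odd vector. By density, some $qK$, with $K$ a layer, is within a factor of two of the target in every entry.

For each even $y$, there is a hidden state $z_y$ with $q(z_y)K(z_y,y)\ge1/(4n^2)$. If $y'$ is obtained from $y$ by flipping bit $i$, then $q(z_y)K(z_y,y')\le2\varepsilon/n$. Taking the ratio gives
$$
y_i\ell_i(z_y)\ge\lambda:=\log\frac1{8n\varepsilon}>0.
$$
So $y$ is the sign vector of $(\ell_i(z_y))_i$. The map $y\mapsto z_y$ is therefore a bijection from the even vectors to the hidden states. In particular, each $\ell_i$ is positive on half of the hidden states and negative on the other half.

We have $\ell_i(z)+\ell_i(-z)=2\beta_i$. If $\beta_i\ge0$, every pair $\{z,-z\}$ contains a point where $\ell_i$ is positive, and by counting it contains exactly one. If $\beta_i<0$, the same holds for negative values. Thus $\ell_i(z)$ and $\ell_i(-z)$ always have opposite signs.

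It follows that $-y$ is even whenever $y$ is. For odd $s$ this is a contradiction, which recovers the bound of Montúfar and Morton (2015).

**The case $s=4$.** We now have $z_{-y}=-z_y$. The inequalities at $z_y$ and $-z_y$ together give
$$
y_iA_i(z_y)\ge\lambda+|\beta_i|. \tag{8}
$$
The four linear forms $A_i$ on $\mathbb R^3$ satisfy a nontrivial relation $\sum_ic_iA_i=0$. By (8), no even $y$ has $c_iy_i\ge0$ for all $i$. Hence all $c_i$ are nonzero, and $y^*=\operatorname{sign}(c)$ is odd.

Let $y^j$ be $y^*$ with bit $j$ flipped, and let $g_j=z_{y^j}$. The eight even vectors are the $\pm y^j$, so the eight hidden states are the $\pm g_j$. Also, $c_iA_i(g_j)>0$ for $i\ne j$.

The four points of $\{\pm1\}^3$ with coordinate product one sum to zero, and they contain one point of each antipodal pair. So $\sum_j\tau_jg_j=0$ for some signs $\tau_j$. We claim that these signs are all equal. Otherwise, put $J=\{j:\tau_j=1\}$ and
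$$
\phi=\sum_{i\notin J}c_iA_i=-\sum_{i\in J}c_iA_i.
$$
The first expression shows that $\phi(g_j)>0$ for $j\in J$. The second shows that $\phi(g_j)<0$ for $j\notin J$. Then $\phi(\sum_j\tau_jg_j)>0$, a contradiction.

Therefore $\sum_jg_j=0$, and (8) gives
$$
y_j^*A_j(g_j)=-\sum_{k\ne j}y_j^*A_j(g_k)\le-3(\lambda+|\beta_j|).
$$
Hence $y_j^*\ell_j(g_j)\le-3\lambda$ and $K(g_j,y^*)\le e^{-3\lambda}$. The sign vector at $-g_j$ differs from $y^*$ in three coordinates, so $K(-g_j,y^*)\le e^{-3\lambda}$ as well. We conclude that
$$
\frac\varepsilon{16}\le(qK)(y^*)\le e^{-3\lambda}=(64\varepsilon)^3,
$$
which is false for sufficiently small $\varepsilon$. ∎
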